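\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\law}{law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A classification of geodesically convex variational families\\ with free marginals}
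\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all closed, geodesically convex subsets of the Wasserstein space over $\R^d$ that can fit arbitrary one-dimensional marginals. The motivation is variational inference, where geodesic convexity of the product measures underlies the guarantees for mean-field algorithms. If such a set contains a measure with positive density, then it consists of a fixed copula on some of the coordinates and independent, unconstrained blocks on the others. In general, the blocks are replaced by local versions, which we call cells. It follows that (1) the block mean-field families are the only closed, geodesically convex sets containing the product measures, and (2) the product measures, together with any one measure that does not factorize, generate a dense subset of the Wasserstein space by taking geodesics.
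\end{abstract}

\section{Introduction}

This paper asks how much dependence a variational family can model if it is geodesically convex and leaves the marginals unrestricted. We answer the question by listing all such closed families.

Variational inference (VI) replaces a target distribution $\pi$ over $\R^d$ by
\begin{align}\label{eq:vi}
\pi^\star\in\operatorname*{arg\,min}_{\mu\in\cK}\ \mathrm{KL}(\mu\,\|\,\pi)\,,
\end{align}
for a family $\cK$ chosen by the user. If $\pi$ is log-concave and $\cK$ is geodesically convex for the $2$-Wasserstein distance, then \eqref{eq:vi} is a convex problem. This is the starting point of the guarantees for Gaussian VI \citep{Lam22} and for mean-field VI, in which $\cK$ is the set of product measures \citep{Lac23,AL24}.

\citet{JCP23} turned this observation into a method for designing families. They push a reference measure $\rho$ forward by a cone of compatible transport maps, and obtain \emph{polyhedral} sets, which are geodesically convex and isometric to Euclidean polyhedra. For mean-field VI, their maps act monotonically on each coordinate. Such maps can fit any marginals, but they never change the copula of $\rho$. It is natural to try to enlarge the family slightly, so that some dependence is learned as well. One might allow a Gaussian copula, a Markov chain, positive dependence, or any dependence that is sufficiently weak. If the enlarged family is not convex, one might pass to its convex hull.

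Our main result shows that each of these hulls is dense in the whole Wasserstein space. Once the copula of a group of coordinates is allowed to vary, convexity forces that group to be unconstrained and independent of the other coordinates.

\subsection*{Main contributions}

\paragraph*{Classification of the families with free marginals.}
Let $\cK$ be closed and geodesically convex, and suppose that every $d$-tuple of marginals occurs in $\cK$. If some member has a positive density, we prove that
\begin{align*}
\cK=\{\text{measures on $\R^R$ with copula $C$}\}\otimes\cP_2(\R^{B_1})\otimes\dots\otimes\cP_2(\R^{B_k})
\end{align*}
for a single copula $C$ and a partition $R,B_1,\dots,B_k$ of the coordinates (Theorem~\ref{thm:positive}). Without positivity there are further examples, in which a copula is unconstrained inside countably many boxes. We show that these complete the list, in every dimension and with no regularity assumption (Theorem~\ref{thm:main}). The main idea is that geodesic convexity makes the conditional distribution functions of the family into a \emph{lattice}.

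\paragraph*{Application to variational inference.}
Only finitely many closed, geodesically convex sets contain the product measures, namely one for each partition of the coordinates (Corollary~\ref{cor:block}). If $\rho$ has a positive density and does not factorize, then its coordinate-wise monotone images form a \emph{maximal} proper closed convex subset of the Wasserstein space (Corollary~\ref{cor:maximal}). We also obtain a version for sequences of finite-dimensional families, and we show that no non-trivial continuous measure of dependence is geodesically convex.

\paragraph*{Organization.}
Section~\ref{sec:background} fixes notation. Section~\ref{sec:families} constructs the families and states the classification. Section~\ref{sec:lattice} gives the steps of the proof that there are no others, and Section~\ref{sec:vi} draws the consequences for VI. The detailed proofs are in the appendices.

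\subsubsection*{Related work}

It is classical that two measures with a common copula are optimally coupled coordinate by coordinate \citep{CRT93,AJ14}. Hence a single copula yields a geodesically convex family. For products and block products, see \citet{Lac23} and \citet{AL24}. These results give the easy direction of Theorem~\ref{thm:positive}, and we are not aware of an earlier converse. The closest negative result we know concerns the opposite constraint: the couplings of \emph{fixed} marginals do not form a geodesically convex set, unless there is only one \citep[Proposition 2.2]{CLP23}.

Learning a copula in VI was proposed by \citet{TBA15}. Recent convexity results beyond mean-field each give up one of our two hypotheses. Radial VI \citep{GCFP26} is geodesically convex, but restricts the marginals. Star-structured VI \citep{SWZCP25} has free marginals, but obtains convexity from triangular maps rather than Wasserstein geodesics. Similarly, \citet{CL25} use the intrinsic geodesics of non-convex submanifolds. Our results show that some such concession is necessary.

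We borrow three ideas. Anisotropic rescaling turns optimal couplings into Knothe--Rosenblatt couplings \citep{CGS10}. In dimension at least two, finitely many atoms can be moved without collisions along short geodesics, as in \citet{CSS23}. Finally, Appendix~\ref{app:pair} uses the max--min argument from the lattice form of the Stone--Weierstrass theorem \citep{Sto48}. Our operation of refilling a cell is a form of the patchwork construction for copulas \citep{DFS13}.

\section{Background on optimal transport and copulas}\label{sec:background}

We refer to \citet{Vil09} and \citet{San15} for the facts on optimal transport below. Let $d\ge2$, and let $\cP_2(\R^d)$ be the set of \emph{all} probability measures with finite second moment, equipped with the distance $W_2$. Its geodesics are the curves $t\mapsto\law((1-t)X+tY)$, where $(X,Y)$ is an optimal coupling. We call $\cK$ \emph{geodesically convex} if any two of its members are joined by at least one geodesic in $\cK$. For measures with densities the geodesic is unique, so this is the usual notion. Optimal couplings are stable under $W_2$ limits, so the closure of a geodesically convex set is geodesically convex.

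Optimal couplings have cyclically monotone support. On the line, the only optimal coupling is the comonotone one. We write $X\in\cK$ for $\law(X)\in\cK$, and $X_S$ and $X_{-j}$ for subvectors. A vector indexed by $S\subseteq[d]$ is viewed in $\R^d$ by padding it with zeros. For such a vector $Y$, the cost of the other coordinates does not depend on the coupling, so
\begin{align}\label{eq:padding}
(X,Y)\ \text{is optimal}\iff(X_S,Y)\ \text{is optimal}\,.
\end{align}

A \emph{copula} is a probability measure $C$ on $(0,1)^d$ with uniform marginals. For $U\sim C$ we write $C_S(u)=\PP(U_i\le u_i\text{ for all }i\in S)$. Let $\cT$ denote the maps $x\mapsto(T_1(x_1),\dots,T_d(x_d))$ with non-decreasing components, and let
\begin{align*}
\cT_\sharp\rho=\{T_\sharp\rho\mid T\in\cT\cap L^2(\rho)\}\,.
\end{align*}
By Sklar's theorem, every $\mu\in\cP_2(\R^d)$ equals $T_\sharp C$ for some copula $C$, where the $T_i$ are the marginal quantile functions. Lebesgue measure is denoted by $|\cdot|$, and functions that agree almost everywhere are identified.

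\section{Geodesically convex families with free marginals}\label{sec:families}

We study the sets $\cK\subseteq\cP_2(\R^d)$ with \emph{free marginals}:
\begin{enumerate}[label=$(\mathsf{FM})$]
\item\label{FM} For all $\nu_1,\dots,\nu_d\in\cP_2(\R)$, some member of $\cK$ has marginals $\nu_1,\dots,\nu_d$.
\end{enumerate}
We call $\cK$ \emph{admissible} if it is closed, geodesically convex, and satisfies \ref{FM}. If a geodesically convex set attains only a dense set of tuples of marginals, then its closure is admissible, because a sequence with convergent marginals is relatively compact.

\subsection{Cells and refillings}

Fixed copulas and free blocks are not the only examples. Consider all planar copulas carried by $(0,\frac12)^2\cup(\frac12,1)^2$, with arbitrary marginals attached. Two such measures can be optimally coupled by matching their lower halves and their upper halves separately, so this family is admissible. The next definition isolates the relevant structure.

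\begin{definition}[Cell]
A \emph{cell} $Q$ of a copula $C$ consists of a set $B\subseteq[d]$ of at least two coordinates and non-empty open intervals $I_i\subseteq(0,1)$, $i\in B$, called its \emph{sides}, such that for $U\sim C$:
\begin{enumerate}
\item the events $\{U_i\in I_i\}$, $i\in B$, are almost surely equal to one event $E_Q$;
\item given $E_Q$, the vectors $U_B$ and $U_{[d]\setminus B}$ are independent.
\end{enumerate}
Two cells are \emph{disjoint} if their sides are disjoint in every coordinate they share.
\end{definition}

Let $\cQ$ be a family of pairwise disjoint cells of $C$, possibly empty. It is countable, and $\sum_Q\PP(E_Q)\le d$. A \emph{filling} of $Q$ is a probability measure $\gamma_Q$ on $\prod_{i\in B}I_i$ with uniform marginals. Given fillings $\gamma=(\gamma_Q)_{Q\in\cQ}$, draw $U\sim C$ and $W^Q\sim\gamma_Q$, all independently. For each $Q$, replace $U_B$ by $W^Q$ on the event $E_Q$. We call the result $U^\gamma$. Its law $C^\gamma$ is a copula, which we call a \emph{refilling} of $C$. Set
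\begin{align*}
\cP(C,\cQ)=\bigcup_\gamma\cT_\sharp C^\gamma\,.
\end{align*}

\subsection{The classification}

\begin{theorem}[Classification of admissible families]\label{thm:main}
A set $\cK\subseteq\cP_2(\R^d)$ is admissible if and only if $\cK=\cP(C,\cQ)$ for a copula $C$ and a family $\cQ$ of pairwise disjoint cells of $C$.
\end{theorem}

We prove sufficiency in Appendix~\ref{app:families} by assembling a Kantorovich potential from the potentials of the cells. Necessity is the subject of Section~\ref{sec:lattice}.

Families used in VI typically contain a measure with a positive density on $\R^d$. The copula of such a measure has an almost everywhere positive density. Under it, $\{U_i\in I_i\}$ and $\{U_j\in I_j\}$ can coincide for $i\ne j$ only if $I_i=I_j=(0,1)$. Every cell is then a whole block of coordinates, and Theorem~\ref{thm:main} takes the following form.

\begin{theorem}[Dependence is fixed or free]\label{thm:positive}
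Suppose that $\cK$ contains a measure with a positive density on $\R^d$. Then $\cK$ is admissible if and only if
\begin{align*}
\cK=\{\mu_0\otimes\mu_1\otimes\dots\otimes\mu_k\mid\mu_0\in\cT_\sharp C,\ \mu_l\in\cP_2(\R^{B_l})\text{ for }1\le l\le k\}\,,
\end{align*}
where $[d]=R\sqcup B_1\sqcup\dots\sqcup B_k$, each $B_l$ has at least two elements, and $C$ is a copula on the coordinates in $R$. The cases $R=\emptyset$ and $k=0$ are allowed.
\end{theorem}

\section{From geodesics to lattices}\label{sec:lattice}

Throughout this section, $\cK$ is admissible and $\cC$ is the compact set of copulas that belong to $\cK$. We identify $\cC$ in four stages, with proofs in Appendix~\ref{app:lattice}.
\begin{enumerate}
\item Derive a lattice structure from geodesic convexity (Section~\ref{sec:ops}).
\item Show that the copula of two coordinates can vary only on disjoint squares, where it is unconstrained (Section~\ref{sec:pair}).
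\item Assemble these squares into cells (Section~\ref{sec:cells}).
\item Show that nothing varies outside the cells (Section~\ref{sec:rigid}).
\end{enumerate}

\subsection{Operations that preserve the family}\label{sec:ops}

\begin{lemma}[Monotone maps]\label{lem:mono}
If $\mu\in\cK$, then $\cT_\sharp\mu\subseteq\cK$. Moreover, $\cK=\bigcup_{C\in\cC}\cT_\sharp C$.
\end{lemma}

In particular, subvectors of members are members. The \emph{tables} of a random vector $X$ are the laws of $(\one\{X_i>a_i\})_i$ for $a\in[-\infty,\infty]^d$. By Lemma~\ref{lem:mono}, a binary vector with $\PP(X_i=0)=u_i$ belongs to $\cK$ exactly when its law is the table at $u$ of some $U\in\cC$.

Fix a coordinate $j$ and a square-integrable law $\lambda$ on the other coordinates. Let $Z\sim\lambda$, and let $V$ be uniform on $(0,1)$ and independent of $Z$. Placing the indicator in coordinate $j$, define
\begin{align*}
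\cL_j(\lambda)=\bigl\{p\text{ Borel with values in }[0,1]\bigm|(Z,\one\{V>p(Z)\})\in\cK\bigr\}\,.
\end{align*}
We call $\int p\,\mathrm d\lambda$ the \emph{level} of $p$. If $X\in\cK$ and $X_{-j}\sim\lambda$, then $\cL_j(\lambda)$ contains $\PP(X_j\le a\mid X_{-j}=\cdot)$ for every $a$.

\begin{lemma}[Lattice structure]\label{lem:lattice}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $\cL_j(\lambda)$ is closed in $L^1(\lambda)$ and stable under pointwise maxima and minima.
\item If $\lambda$ is finitely supported and $p_1,\dots,p_m\in\cL_j(\lambda)$, then $(Z,\sum_k\one\{V>p_k(Z)\})\in\cK$. We call this vector the \emph{stack} of $p_1,\dots,p_m$.
\item If $\lambda$ is finitely supported, the elements of $\cL_j(\lambda)$ of a given level form a connected set.
\item A square-integrable vector belongs to $\cK$ if and only if all its tables do.
\end{enumerate}
\end{lemma}

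\begin{remark}
The classification comes from the tension between (i) and (iv). Tables see only averages of $p$, so $p$ can oscillate, and a maximum converts oscillation into a change of the averages. For example, consider the planar copulas with $C_{12}(u,v)\ge uv$. With $\lambda$ uniform, the condition on $p$ is $\int_0^up\ge u\int_0^1p$ for all $u$. It holds for the constant $\frac12$, and for the function with values $\frac12,1,0$ on the three thirds of $(0,1)$. It fails for their maximum at $u=\frac13$. Thus positive quadrant dependence is not geodesically convex.
\end{remark}

\subsection{Two coordinates}\label{sec:pair}

\begin{proposition}[Free squares]\label{prop:pair}
Let $i\ne j$. The set of $(u,v)$ at which $C_{ij}(u,v)$ depends on $C\in\cC$ is a union of open squares $I\times J$, where the intervals $I$ are pairwise disjoint and so are the intervals $J$. For each such square and each $U\in\cC$:
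\begin{enumerate}[label=(\roman*)]
\item $\{U_i\in I\}=\{U_j\in J\}$ almost surely;
\item replacing the restriction of $\law(U_i,U_j)$ to $I\times J$ by any measure with the same marginals gives a member of $\cK$.
\end{enumerate}
\end{proposition}

We call these the \emph{free squares} of the pair $(i,j)$.

\subsection{From squares to cells}\label{sec:cells}

Proposition~\ref{prop:pair}(ii) discards the other $d-2$ coordinates. The next lemma shows that they can be carried along.

\begin{lemma}[Rearranging a square]\label{lem:move}
Let $I\times J$ be a free square of $(i,j)$. Let $F:I\times J\to I\times J$ be Borel, and extend it by the identity. If $U\in\cC$, then the vector obtained from $U$ by applying $F$ to $(U_i,U_j)$ belongs to $\cK$.
\end{lemma}

\begin{proposition}[Free cells]\label{prop:cells}
There is a family $\cQ$ of pairwise disjoint cells, common to all $C\in\cC$, whose sides in each coordinate are exactly the sides of the free squares. Refilling any one of these cells preserves $\cC$.
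\end{proposition}

The main difficulty here is to exclude higher-order dependence, such as a parity constraint, which no pair of coordinates can detect.

\subsection{Rigidity outside the cells}\label{sec:rigid}

Let $N_i\subseteq[0,1]$ be the closed set that remains after removing all sides in coordinate $i$.

\begin{proposition}[Rigidity]\label{prop:rigid}
All members of $\cC$ have the same distribution function on $\prod_iN_i$.
\end{proposition}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Fix $C\in\cC$ and take $\cQ$ from Proposition~\ref{prop:cells}. Refill the cells one at a time. Since $\sum_Q\PP(E_Q)<\infty$ and $\cC$ is closed, every $C^\gamma$ lies in $\cC$.

Conversely, let $U'\sim C'\in\cC$, and let $\gamma_Q$ be the law of $U'_B$ given $E_Q$. By the definition of a cell, refilling $Q$ with $\gamma_Q$ does not change $C'$. Hence $C'=(C')^\gamma$. Let $r_i$ fix $N_i$ and send each side in coordinate $i$ to its right endpoint. The refilling $(C')^\gamma$ depends on $C'$ only through the law of $(r_i(U'_i))_i$. By Proposition~\ref{prop:rigid}, this law is the same for $C'$ and $C$, so $C'=C^\gamma$. Lemma~\ref{lem:mono} now gives $\cK=\cP(C,\cQ)$.
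\end{proof}

\section{Application to variational inference}\label{sec:vi}

We now return to the design of variational families. The proofs are in Appendix~\ref{app:vi}. Call a measure \emph{irreducible} if its coordinates cannot be split into two non-empty independent groups.

\subsection{Enlarging the mean-field family}

\begin{corollary}[Extensions of mean-field]\label{cor:block}
The closed, geodesically convex sets that contain all product measures in $\cP_2(\R^d)$ are exactly the block mean-field families $\cP_2(\R^{B_1})\otimes\dots\otimes\cP_2(\R^{B_k})$, where $B_1,\dots,B_k$ is a partition of $[d]$.
\end{corollary}

\begin{corollary}[Adding one measure]\label{cor:maximal}
Let $\rho\in\cP_2(\R^d)$ have a positive density, and let $\nu\in\cP_2(\R^d)\setminus\cT_\sharp\rho$. If $\rho$ or $\nu$ is irreducible, then every geodesically convex set containing $\cT_\sharp\rho$ and $\nu$ is dense in $\cP_2(\R^d)$.
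\end{corollary}

For instance, the product measures and the single Gaussian $\cN(0,I_d+\eps\one\one^\top)$ generate a dense set, however small $\eps>0$ is. The same holds for the mixtures of two product measures, and for the Markov random fields on any connected graph, since these families contain the products and an irreducible measure. It also holds for any copula model with free marginals that has at least two copulas, one of which is irreducible with positive density.

\subsection{Finite-dimensional families}

An algorithm works with finite-dimensional sets, which can satisfy \ref{FM} only in the limit. The obstruction persists. We say that a sequence of sets $\cK_n$ \emph{approximates} $\mu$ if $W_2(\mu,\cK_n)\to0$.

\begin{corollary}[Sequences of families]\label{cor:sequence}
Let $\cK_n$ be geodesically convex sets that approximate every product measure in $\cP_2(\R^d)$.
\begin{enumerate}
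\item If they approximate one irreducible measure, then they approximate every measure in $\cP_2(\R^d)$.
\item If each $\cK_n$ is isometric to a subset of a Hilbert space, then they approximate no measure other than the products.
\end{enumerate}
\end{corollary}

The second statement covers the polyhedral sets of \citet[Section 3.2]{JCP23}, even when the reference measure and the compatible dictionary change arbitrarily with $n$.

\subsection{Dependence penalties}

Instead of constraining dependence, one could add a penalty for it to \eqref{eq:vi}. We call a functional geodesically convex if it is convex along at least one geodesic between any two measures.

\begin{corollary}[No convex measure of dependence]\label{cor:penalty}
Let $\mathcal D:\cP_2(\R^d)\to[0,\infty]$ be lower semicontinuous and geodesically convex, and suppose that it vanishes on product measures. Then $\mathcal D(\mu)$ depends only on the set of partitions of $[d]$ over which $\mu$ factorizes. If $\mathcal D$ is also continuous at one product measure, then $\mathcal D\equiv0$.
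\end{corollary}

\section{Conclusion}

We have classified the closed, geodesically convex families with free marginals. Among those containing a positive density, the only design choices are a fixed copula and a set of unconstrained blocks. This is a statement about Wasserstein convexity rather than computational hardness: a family that learns a limited amount of dependence may still be convex in another geometry.

Two questions remain open. Our proofs use degenerate rescalings and give no rates, so it would be useful to know how large the hull in Corollary~\ref{cor:maximal} is when only well-conditioned marginals are allowed. One could also seek the analogue of Theorem~\ref{thm:main} for other compatible families, such as the radial maps.

\appendix

\section{Proofs for Section~\ref{sec:families}}\label{app:families}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Condition \ref{FM} is clear.

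\textbf{Closedness.} The fillings of each cell form a weakly compact set. The map $\gamma\mapsto C^\gamma$ is continuous for the product topology, because $\sum_Q\PP(E_Q)<\infty$. Suppose that $T^n_\sharp C^{\gamma_n}\to\mu$. The quantile functions $T^n_i$ converge in $L^2(0,1)$ to some $T_i$, and $\gamma_n\to\gamma$ along a subsequence. All copulas have the same marginals, so approximating each $T_i$ in $L^2(0,1)$ by Lipschitz functions gives $\mu=T_\sharp C^\gamma$.

\textbf{The coupling.} By density and stability, it suffices to join $T_\sharp C^\gamma$ to $S_\sharp C^\eta$ when all $T_i,S_i$ are continuous and strictly increasing on $[0,1]$. For each cell $Q$, couple $W^Q\sim\gamma_Q$ and $V^Q\sim\eta_Q$ so that $(T_B(W^Q),S_B(V^Q))$ is optimal. Take these pairs independent of each other and of $U\sim C$. Use them to form $X=T(U^\gamma)$ and $Y=S(U^\eta)$.

Let $H=(1-t)T+tS$. On $E_Q$, the vector $((1-t)X+tY)_B$ equals $(1-t)T_B(W^Q)+tS_B(V^Q)$, which takes values in $\prod_{i\in B}H_i(I_i)$. By Sklar's theorem, its law is the image of a filling under non-decreasing maps $I_i\to H_i(I_i)$. Together with $H_i$ outside the sides, these maps define an element of $\cT$. Hence $(1-t)X+tY\in\cP(C,\cQ)$.

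\textbf{Optimality.} By Kantorovich duality, there is a convex $\psi_Q:\R^B\to\R$, all of whose subgradients lie in $\prod_{i\in B}S_i(\bar I_i)$, such that $S_B(V^Q)\in\partial\psi_Q(T_B(W^Q))$ almost surely. Let $P_Qx$ be the projection of $x_B$ onto the box $\prod_{i\in B}T_i(\bar I_i)$, and normalize $\psi_Q$ to vanish at a corner of this box. Let $G_i$ be the image under $T_i$ of the complement in $[0,1]$ of all sides in coordinate $i$. On $\prod_iT_i([0,1])$, define
\begin{align*}
\Phi(x)=\sum_{i=1}^dh_i(x_i)+\sum_{Q\in\cQ}\psi_Q(P_Qx)\,,\qquad h_i(a)=\int_{G_i\cap(-\infty,a]}S_i\circ T_i^{-1}\,.
\end{align*}
The series converges uniformly, since the $\psi_Q$ are uniformly Lipschitz and the boxes have summable diameters. We claim that for almost every value $(x,y)$ of $(X,Y)$ and every $x'$ in the domain,
\begin{align}
\psi_Q(P_Qx')-\psi_Q(P_Qx)&\ge\langle y_B,P_Qx'-P_Qx\rangle\,,\label{eq:sub1}\\
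h_i(x_i')-h_i(x_i)&\ge y_i\int_{x_i}^{x'_i}\one_{G_i}\,.\label{eq:sub2}
\end{align}
On $E_Q$, \eqref{eq:sub1} is the subgradient inequality. Off $E_Q$, take any $g\in\partial\psi_Q(P_Qx)$. For $i\in B$, if $U_i$ lies to the left of $I_i$, then $(P_Qx'-P_Qx)_i\ge0$ and $g_i\ge y_i$. If it lies to the right, both inequalities are reversed. So \eqref{eq:sub1} follows from the subgradient inequality for $g$.

For \eqref{eq:sub2}, the points $T_i^{-1}(x_i)$ and $S_i^{-1}(y_i)$ are equal or lie in the same side. Hence, on $G_i$, the function $S_i\circ T_i^{-1}$ is at least $y_i$ to the right of $x_i$ and at most $y_i$ to the left.

Summing gives $\Phi(x')-\Phi(x)\ge\langle y,x'-x\rangle$. Thus $\E\langle Y,X'\rangle\le\E\langle Y,X\rangle$ for every $X'$ with the law of $X$, and $(X,Y)$ is optimal.
\end{proof}

\section{Proofs for Section~\ref{sec:lattice}}\label{app:lattice}

\subsection{Proofs for Section~\ref{sec:ops}}

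\begin{proof}[Proof of Lemma~\ref{lem:mono}]
By \ref{FM}, $\cK$ contains every square-integrable law carried by a coordinate axis. Let $X\in\cK$, and let $g$ be non-decreasing with $g(X_i)\in L^2$. By \eqref{eq:padding}, $(X,t^{-1}g(X_i)e_i)$ is the only optimal coupling of its two marginals. Its interpolant at time $t$ is $(1-t)X+g(X_i)e_i$. Letting $t\downarrow0$ gives $X+g(X_i)e_i\in\cK$.

The geodesic to $\delta_0$ shows that $sX\in\cK$ for $s\in(0,1]$. Applying the previous step to $sX$ in each coordinate gives $sX+T(X)\in\cK$ for every square-integrable $T\in\cT$. Now let $s\downarrow0$.

For the second claim, join $X$ within $\cK$ to $Ve_i$, where $V$ is uniform on $(0,1)$. By \eqref{eq:padding}, the coupling satisfies $X_i=T_i(V)$, with $T_i$ the quantile function. The $i$-th coordinate of the midpoint is $(T_i(V)+V)/2$, which is strictly increasing in $V$. By the first claim, replacing $X_i$ by $V$ in $X$ gives a member of $\cK$. Doing this for $i=1,\dots,d$ produces $U\in\cC$ with $T(U)\sim\law(X)$.
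\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
\textbf{Part (ii).} Let $X,Y\in\cK$ be finitely supported, with $X_{-j}$ and $Y_{-j}$ both of law $\lambda$. Multiply their $j$-th coordinates by $\eps>0$. We claim that for small $\eps$, every optimal coupling of the rescaled vectors has $X_{-j}=Y_{-j}$.

Otherwise, since both marginals are $\lambda$, the support of $(X_{-j},Y_{-j})$ contains a cycle $(z_1,z_2),\dots,(z_n,z_1)$ through $n\ge2$ distinct points. The corresponding $n$ pairs cost at least $n\delta^2$, where $\delta$ is the smallest distance between atoms of $\lambda$. Rematching each source to the target with the same $z$ costs at most $n\eps^2D^2$, where $D$ bounds $|X_j-Y_j|$ before rescaling. For small $\eps$ this contradicts cyclical monotonicity.

Given $X_{-j}=Y_{-j}$, optimality forces $X_j$ and $Y_j$ to be conditionally comonotone. Taking the midpoint and rescaling shows that $(X_{-j},X_j+Y_j)\in\cK$ under this coupling. The partial sums in (ii) are non-decreasing in $V$, so (ii) follows by induction on $m$.

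\textbf{Part (i).} The squared $W_2$ distance between the laws associated with $p$ and $p'$ is at most $\|p-p'\|_{L^1(\lambda)}$, which gives closedness. If $\lambda$ is finitely supported, thresholding the stack of $p$ and $p'$ gives $p\wedge p'$ and $p\vee p'$.

In general, take left-continuous $r_n\in\cT$ with finite range, generating increasing $\sigma$-fields, such that $r_n(Z)\to Z$ in $L^2$. By Lemma~\ref{lem:mono}, $p_n=\E[p(Z)\mid r_n(Z)=\cdot]$ belongs to $\cL_j((r_n)_\sharp\lambda)$, and likewise $p'_n$. Apply the finite case and pass to the limit, using martingale convergence and the closedness of $\cK$.

\textbf{Part (iii).} Let $p,p'$ have level $v$. Write the law associated with $p$ as that of $T(U)$ with $U\in\cC$, and put $p_a(z)=\PP(U_j\le a\mid T(U)_{-j}=z)$. This is a continuous, non-decreasing path in $\cL_j(\lambda)$. The level of $p_a$ is $a$, and $p_v=p$. Define $p'_b$ in the same way.

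For $c\in[-v,v]$, consider $p_a\vee p'_b$ along the segment $\{(a,b)\in[0,v]^2\mid a-b=c\}$. It is continuous and non-decreasing. Its level starts at most $v$ and ends at least $v$. Hence it takes exactly one value $p^c$ of level $v$. The map $c\mapsto p^c$ has compact graph, so it is a continuous path from $p'$ to $p$.

\textbf{Part (iv).} Necessity is Lemma~\ref{lem:mono}. If $X$ is finitely supported, its law is a monotone image of the stack of its conditional distribution functions in coordinate $j$. So $X\in\cK$ as soon as $(X_{-j},\one\{X_j>a\})\in\cK$ for all $a$. Apply this for $j=1,\dots,d$ in turn. For general $X$, discretize as in part (i). Every table of $r_n(X)$ is a table of $X$, and $\cK$ is closed.
\end{proof}

\subsection{Proofs for Section~\ref{sec:pair}}\label{app:pair}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Let $C_-$ and $C_+$ be the pointwise minimum and maximum of $C_{ij}$ over $C\in\cC$. Both are Lipschitz. Let $\Omega=\{C_-<C_+\}$, with sections $\Omega_v=\{u\mid(u,v)\in\Omega\}$. Let $\cL=\cL_j(\lambda)$, where $\lambda$ is uniform on $(0,1)$ in coordinate $i$, and let $\cL^v$ be the set of its elements of level $v$.

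A $2\times2$ table with marginals $(u,v)$ is determined by its mass at $(0,0)$. By Lemma~\ref{lem:lattice}(iii), the masses that occur in $\cK$ fill the interval $[C_-(u,v),C_+(u,v)]$. Hence, by Lemma~\ref{lem:lattice}(iv), a $[0,1]$-valued function $p$ of level $v$ satisfies
\begin{align}\label{eq:band}
p\in\cL^v\iff C_-(u,v)\le\int_0^up\le C_+(u,v)\quad\text{for all }u\,.
\end{align}
In particular, $\cL^v$ is closed and convex in $L^1$. Take a dense sequence $(p_n)_{n\ge1}$ in it, and put $p^\circ=\sum_n2^{-n}p_n$. Both bounds in \eqref{eq:band} are attained in $\cL^v$, so $p^\circ$ satisfies both strictly at every $u\in\Omega_v$. Define
\begin{align*}
A_v=\Omega_v\cap\{0<p^\circ<1\}\,,\qquad\Gamma_v=\{f:(0,1)\to[0,1]\text{ Borel}\mid f=p^\circ\text{ off }A_v\}\,.
\end{align*}

\textbf{Step 1: $\cL^v\subseteq\Gamma_v\subseteq\cL$.} Let $p\in\cL^v$. On $\{p^\circ\in\{0,1\}\}$ every $p_n$ equals $p^\circ$, and hence so does $p$. Off $\Omega_v$, the primitives of $p$ and $p^\circ$ coincide, so $p=p^\circ$ almost everywhere there. This proves the first inclusion.

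Now let $f\in\Gamma_v$, and let $D\subseteq\Omega_v$ be a finite union of compact intervals. On $D$, the primitive of $p^\circ$ stays at least some $\eta>0$ away from both bounds. Cut $D$ into finitely many intervals $G$ of length less than $\eta$. By \eqref{eq:band}, $\cL^v$ contains every $[0,1]$-valued function that equals $p^\circ$ off $D$ and has the same integral as $p^\circ$ on each $G$.

Cut each non-null set $G\cap A_v$ into finitely many pieces of measure at most
\begin{align*}
\frac12\min\Bigl\{\int_{G\cap A_v}p^\circ,\ \int_{G\cap A_v}(1-p^\circ)\Bigr\}\,.
\end{align*}
List all the pieces as $H_1,\dots,H_m$. Let $p_{kl}$ equal $f$ on $H_k\cup H_l$ and $p^\circ$ off $D\cap A_v$. On the rest of each $G\cap A_v$, let it be the constant that preserves the integral over $G$. The bound on the pieces ensures that this constant lies in $[0,1]$, so $p_{kl}\in\cL^v$.

By Lemma~\ref{lem:lattice}(i), $\max_k\min_lp_{kl}\in\cL$. On $H_n$, we have $\min_lp_{kl}\le p_{kn}=f$, with equality for $k=n$. So this function equals $f$ on $D\cap A_v$ and $p^\circ$ elsewhere. Letting $D\uparrow\Omega_v$ gives $f\in\cL$.

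\textbf{Step 2: $\Gamma_v$ is locally constant.} Suppose that $\Omega_v\ne\emptyset$. Then $\cL^v$ is not a singleton, so $|A_v|>0$. Let $J_v$ be the interior of the set of levels of elements of $\Gamma_v$. It is an interval of length $|A_v|$ containing $v$.

Let $w\in J_v$. By Step 1, all elements of $\Gamma_v$ of level $w$ lie in $\Gamma_w$. One of them equals a constant in $(0,1)$ on $A_v$. It can be perturbed, without changing its level, inside any non-null subset of $A_v$. Hence $A_v\subseteq A_w$ up to a null set, and $\Gamma_v\subseteq\Gamma_w$. Then $v\in J_v\subseteq J_w$, and the same argument gives $\Gamma_w\subseteq\Gamma_v$.

Thus $\{v\mid\Omega_v\ne\emptyset\}$ is a disjoint union of open intervals $J$. On each of them, $\Gamma_v$ and $A_v$ take constant values $\Gamma_J$ and $A_J$, with $|A_J|=|J|$.

\textbf{Step 3: the squares.} For $v\in J$, the set $\cL^v$ consists of all elements of $\Gamma_J$ of level $v$. Therefore $\Omega_v$ is the open interval
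\begin{align*}
I_J=\{u\mid |A_J\cap(0,u)|>0\text{ and }|A_J\cap(u,1)|>0\}\,.
\end{align*}
So the connected components of $\Omega$ are the rectangles $I_J\times J$, and $|I_J|\ge|A_J|=|J|$. Exchanging $i$ and $j$ shows that the $I_J$ are pairwise disjoint and that $|J|\ge|I_J|$. Hence the rectangles are squares, and $A_J=I_J$ up to a null set.

At each endpoint $v$ of $J$ we have $\Omega_v=\emptyset$, so $\cL^v$ is a singleton. These two functions must be the least and greatest elements of $\Gamma_J$, which differ by $\one_{I_J}$. Thus $\PP(U_j\in J\mid U_i)=\one_{I_J}(U_i)$ for every $U\in\cC$, which is (i).

The replacement in (ii) leaves $\PP(U_j\le v\mid U_i=\cdot)$ unchanged for $v\notin J$, and keeps it in $\Gamma_J\subseteq\cL$ for $v\in J$. So all tables of the new law belong to $\cK$, and Lemma~\ref{lem:lattice}(iv) gives (ii).
\end{proof}

\subsection{Proofs for Section~\ref{sec:cells}}

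\begin{proof}[Proof of Lemma~\ref{lem:move}]
Choose $r\in\cT$ with finite range, uniformly close to the identity on $(0,1)^d$, such that $r_i^{-1}(I)=I$ and $r_j^{-1}(J)=J$. Let $X=r(U)\in\cK$, and let $a_1,\dots,a_m$ be the atoms of $(X_i,X_j)$ in $I\times J$. For $b\in(I\times J)^m$, let $X^b$ be obtained from $X$ by replacing the value $a_k$ of $(X_i,X_j)$ by $b_k$, for each $k$.

First, $(X^b_i,X^b_j)\in\cK$ for every $b$. Indeed, by Sklar's theorem, its restriction to $I\times J$ is the image of a measure with uniform marginals under non-decreasing maps $I\to I$ and $J\to J$. Extend these maps by $r_i$ and $r_j$, and apply Proposition~\ref{prop:pair}(ii) and Lemma~\ref{lem:mono}.

Let $\Theta\subseteq(I\times J)^m$ be the set of tuples of distinct points. It is connected, being the complement in an open convex set of finitely many subspaces of codimension two. The set $\{b\in\Theta\mid X^b\in\cK\}$ contains $a$ and is closed in $\Theta$. We show that it is open.

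Let $b$ belong to this set, let $b'$ be close to $b$, and put $b''=2b'-b$. Consider the coupling of $(X^b_i,X^b_j)$ and $(X^{b''}_i,X^{b''}_j)$ that sends $b_k$ to $b''_k$ and fixes the other atoms. It sends every atom to its unique nearest target, so it is the only optimal coupling. By \eqref{eq:padding}, the geodesic from $X^b$ to $(X^{b''}_i,X^{b''}_j)$ is unique. Its midpoint is $X^{b'}$ with the other coordinates halved. Hence $X^{b'}\in\cK$.

It follows that $X^b\in\cK$ for all $b\in\Theta$, and by closedness for all $b\in(I\times J)^m$. If $F$ is uniformly continuous, take $b_k=F(a_k)$ and let $r$ tend to the identity. A general $F$ is a limit of such maps in $L^2$ of the law of $(U_i,U_j)$ on $I\times J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
Let $I$ be a side of a free square in coordinate $i$. By Lemma~\ref{lem:move}, applying a Lebesgue-preserving map of $I$ to $U_i$ preserves $\cC$. We use this repeatedly.

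\textbf{Step 1: the candidates.} Let $I$ and $I'$ be intersecting sides in coordinate $i$, where $I'\times J'$ is a free square of $(i,k)$. Suppose that $I\not\subseteq I'$. Then we can exchange a subinterval of $I\cap I'$ with a subinterval of $I\setminus I'$. This gives a member of $\cC$ that violates $\{U_i\in I'\}=\{U_k\in J'\}$. So $I\subseteq I'$, and $I=I'$ by symmetry.

Form a graph whose vertices are the pairs $(i,I)$, with $I$ a side in coordinate $i$, and whose edges are the free squares. Within a connected component, the events $\{U_i\in I\}$ coincide almost surely for every $U\in\cC$. So a component has at most one vertex per coordinate, and we write it as $(I_i)_{i\in B}$. Different components have disjoint sides. Fix a component, let $E$ be its event, and fix $i\in B$. Write $I=I_i$.

\textbf{Step 2: independence from one coordinate.} Let $k\notin B$. Then $I$ is disjoint from the $i$-sides of all free squares of $(i,k)$. So, for an interval $D\subseteq I$, the number $\PP(U_i\in D,\,U_k\le v)$ does not depend on $U\in\cC$. Cyclic shifts of $I$ show that it depends on $D$ only through $|D|$. It is therefore proportional to $|D|$, and $U_i$ is independent of $U_k$ given $E$.

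\textbf{Step 3: independence from several coordinates.} We show by induction on the size of $S\subseteq[d]\setminus B$ that $U_i$ and $U_S$ are independent given $E$, for all $U\in\cC$. Let $S$ have at least two elements. Fix $U\in\cC$ and thresholds $(u_k)_{k\in S}$. Let $Z=(\one\{U_k>u_k\})_{k\in S}$, and let $\cZ\subseteq\{0,1\}^S$ be its support given $E$. For $q:\cZ\to[0,1]$, put
\begin{align*}
p_q(z)=\PP(U_i\le\inf I\mid Z=z)+q(z)\,\PP(E\mid Z=z)\,,
\end{align*}
where the last term is zero off $\cZ$. Let $\cM=\{q\mid p_q\in\cL_i(\law Z)\}$. This is a lattice. It contains $0$, $1$, and the functions $q_t(z)=\PP(U_i\le t\mid E,\,Z=z)$ for $t\in I$.

Let $q\le q'$ belong to $\cM$. Write the stack of $p_0\le p_q\le p_{q'}\le p_1$ as a monotone image of some $U'\in\cC$, and define $E',Z'$ from $U'$. Since $p_0$ and $p_1$ have levels $\inf I$ and $\sup I$, the position of $U'_i$ relative to $I$ (left, inside, or right) has the same joint law with $Z'$ as that of $U_i$ has with $Z$. Moreover,
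\begin{align*}
q'(z)-q(z)=\PP(U'_i\in D\mid E',\,Z'=z)
\end{align*}
for a subinterval $D$ of $I$. A cyclic shift moves $D$ to the left end of $I$, so $q'-q\in\cM$. Taking $q=0$ and applying the induction hypothesis to $U'$, we also find that
\begin{align}\label{eq:const}
\E[q'(Z)\mid E,\,Z_{S\setminus\{k\}}]\ \text{is constant}\qquad\text{for all }q'\in\cM\text{ and }k\in S\,.
\end{align}

It follows that $\cM$ is stable under the maps
\begin{align*}
\alpha(q)=\bigl(q\vee(1-q)\bigr)-(1-q)=(2q-1)_+\,,\qquad\beta(q)=1-\alpha(1-q)=1\wedge2q\,.
\end{align*}
Suppose that $q(z)<q(z')$ for some $q\in\cM$. If both values lie in $[0,\frac12]$, then $\beta$ doubles their gap. If both lie in $[\frac12,1]$, then $\alpha$ does. So we may assume that $q(z)<\frac12<q(z')$. Applying $\alpha$ once and then $\beta$ repeatedly gives $\one_A\in\cM$ for a non-empty $A\subsetneq\cZ$.

Let $c=\PP(Z\in A\mid E)\in(0,1)$. By \eqref{eq:const}, every edge of the cube $\{0,1\}^S$ that meets $\cZ$ has one end in $A$ and the other in $\cZ\setminus A$, with conditional masses in the ratio $c:(1-c)$. Since the cube is connected, $\cZ$ is the whole cube, $A$ is a parity class, and the conditional mass is constant on each parity class. As $S$ has at least two elements, this forces
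\begin{align}\label{eq:median}
\PP(U_k\le u_k\mid E)=\tfrac12\qquad\text{for all }k\in S\,.
\end{align}

Thus, unless \eqref{eq:median} holds, every $q_t$ is constant, and
\begin{align*}
\PP(U_i\le t,\,U_S\le u_S\mid E)=\PP(U_i\le t\mid E)\,\PP(U_S\le u_S\mid E)\,.
\end{align*}
If \eqref{eq:median} holds, lower one $u_k$ to the smallest conditional median of $U_k$. This changes neither side of the identity. Both sides are continuous in $u_k$, so the identity follows by approaching from the left. This completes the induction.

\textbf{Step 4: independence of the whole block.} Take a spanning tree of the component, rooted at $i$, and process its edges from the leaves to the root. At an edge with parent $j$ and child $k$, the current law of $(U_j,U_k)$ given $E$ is atomless. By the isomorphism theorem for atomless Borel probability measures \citep[Theorem 17.41]{Kec95}, some Borel isomorphism $\theta:I_j\times I_k\to I_j$ pushes this law to the uniform law. Replace $U_j$ by $\theta(U_j,U_k)$ on $E$. The marginals stay uniform, so the result lies in $\cC$ by Lemma~\ref{lem:move}.

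At the end, $E$ and $U_{[d]\setminus B}$ are unchanged, and on $E$ the original $U_B$ is a function of the new $U_i$. Step 3, applied to the new vector, shows that the original $U_B$ is independent of $U_{[d]\setminus B}$ given $E$. So the component is a cell.

\textbf{Step 5: refilling.} Write a given filling as the law of $(g_j(W))_{j\in B}$, with $W$ uniform on $I$ and $g_j:I\to I_j$ Borel. Start from any $U\in\cC$. Going from the root to the leaves, replace each child on $E$ by the translate of its parent. Each $U_j$, $j\in B$, is now a translate of $U_i$ on $E$. In each of these coordinates in turn, apply the composition of $g_j$ with the inverse translation. Every step keeps the marginals uniform, so it stays in $\cC$ by Lemma~\ref{lem:move}. By Step 3, the final vector has the law of the refilling.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rigid}}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
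Suppose not. Let $S$ be a minimal set such that $C_S(u)$ depends on $C\in\cC$ for some $u\in\prod_{i\in S}N_i$. By Proposition~\ref{prop:pair},
\begin{align}\label{eq:pinned}
C_{kj}(a,v)\text{ does not depend on }C\in\cC\qquad\text{if }k\ne j,\ a\in N_k,\ v\in[0,1]\,.
\end{align}
So we may relabel $S=\{1,\dots,m\}$, with $m\ge3$.

By minimality, the tables on $\{0,1\}^S$ at $u$ of members of $\cC$ all have the same proper marginals. Any two therefore differ by a multiple of the parity function $\chi(x)=(-1)^{\sum_ix_i}$. By Lemma~\ref{lem:lattice}(iii), they form a segment $\{\tau+t\chi\mid|t|\le t_0\}$ with $t_0>0$. In particular, all entries of $\tau$ are positive, and $0<u_i<1$. For $t\in(0,t_0]$, put $s=2^{m-1}t$. We derive two properties and show that they are incompatible.

\textbf{First property.} Fix $j\in S$, and let $\lambda$ be the marginal of $\tau$ on $S\setminus\{j\}$. We represent $p\in\cL_j(\lambda)$ by the mass function $z\mapsto\lambda(z)p(z)$. With $f(z)=\tau(z,0)$, the lattice contains $f\pm t\chi$, where $\chi$ is now the parity of $z$. Hence it contains their maximum $f+t$ and their minimum $f-t$, which have levels $u_j\pm s$.

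For $k\in S\setminus\{j\}$, sum $f+t$ over $\{z_k=0\}$. This shows that some member of $\cC$ satisfies
\begin{align}\label{eq:half}
\PP(U_k\le u_k,\ u_j<U_j\le u_j+s)=s/2\,.
\end{align}
By \eqref{eq:pinned}, this holds for \emph{every} $U\in\cC$, all distinct $j,k\in S$, and all small $s>0$.

\textbf{Second property.} Take $j=2$, and let $X^\pm\in\cK$ be the stacks of $f-t\le f\pm t\chi\le f+t$. Their laws agree on $\{x_2\in\{0,3\}\}$, while
\begin{align*}
\PP(X^\pm_{-2}=z,\,X^\pm_2=1)=t\,(1\pm\chi(z))\,,\qquad\PP(X^\pm_{-2}=z,\,X^\pm_2=2)=t\,(1\mp\chi(z))\,.
\end{align*}
Summing over $z_1$ shows that $X^+_{-1}$ and $X^-_{-1}$ have the same law $\lambda'$. The functions $q^\pm=\PP(X^\pm_1=0\mid X^\pm_{-1}=\cdot)$ belong to $\cL_1(\lambda')$ and have level $u_1$. They agree when $x_2\in\{0,3\}$. When $x_2\in\{1,2\}$, an event of mass $2s$, one of them equals $0$ and the other equals $1$.

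So $q^+\wedge q^-$ and $q^+\vee q^-$ have levels $u_1-s$ and $u_1+s$, and they differ by $\one\{x_2\in\{1,2\}\}$. Stack these two functions and apply Lemma~\ref{lem:mono}. For every small $s>0$, we obtain \emph{some} $U\in\cC$ with
\begin{align}\label{eq:lock}
\{|U_1-u_1|<s\}=\{|U_2-u_2|<s\}\qquad\text{almost surely}\,.
\end{align}

\textbf{Contradiction.} Suppose first that $u_1$ is the left endpoint of the side $I_1$ of a cell with coordinate set $B$, and take $s<|I_1|$ small. If $2\in B$, then $I_2$ lies entirely on one side of $u_2\in N_2$. Hence $\PP(U_2\le u_2,\ u_1<U_1\le u_1+s)\in\{0,s\}$, contrary to \eqref{eq:half}. If $2\notin B$, condition on $U_1\in I_1$. Under \eqref{eq:lock}, the event $\{U_1<u_1+s\}$ is then determined by $U_2$ and has probability in $(0,1)$. This contradicts the independence in the definition of a cell.

Otherwise, $u_1$ is a limit of points $u'_1\in N_1$ with $u'_1>u_1$. By continuity, for $u'_1$ close to $u_1$, the value $C_S(u'_1,u_2,\dots,u_m)$ still depends on $C$. Applying \eqref{eq:half} at this point gives $\PP(U_1\le u'_1,\ u_2<U_2\le u_2+s)=s/2$ for all $U\in\cC$ and all small $s$. But under \eqref{eq:lock} with $s<u'_1-u_1$, this probability equals $s$.
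\end{proof}

\section{Proofs for Section~\ref{sec:vi}}\label{app:vi}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
Such a set is admissible and contains $\cN(0,I_d)$. So Theorem~\ref{thm:positive} applies, and its copula $C$ is the independence copula. The coordinates in $R$ become blocks of size one. The converse is part of the same theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:maximal}]
Apply Theorem~\ref{thm:positive} to the closure of the set. If $k=0$, the closure equals $\cT_\sharp\rho$, which does not contain $\nu$. So there is a block $B_1$, and it is independent of the other coordinates under both $\rho$ and $\nu$. Irreducibility forces $B_1=[d]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sequence}]
The functions $W_2(\cdot,\cK_n)$ are $1$-Lipschitz and pointwise bounded on a separable space. Hence every subsequence has a further subsequence that converges pointwise. Let $\cK$ be the zero set of such a limit. It is closed, and it contains every measure that the $\cK_n$ approximate.

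Given two members of $\cK$, approximate them in $\cK_n$ and join the approximations by geodesics in $\cK_n$. By stability, a subsequence of these geodesics converges to a geodesic, which lies in $\cK$. So $\cK$ is geodesically convex, and it is a block mean-field family by Corollary~\ref{cor:block}.

In the first case, every such $\cK$ equals $\cP_2(\R^d)$, which proves the claim. In the second case, any four points of $\cK$ embed isometrically in Euclidean space, since this property passes to limits. So midpoints in $\cK$ are unique. This excludes a block containing two coordinates $i,j$: all couplings of the uniform laws on $\{\pm e_i\}$ and $\{\pm e_j\}$ are optimal, and they have different midpoints. Thus $\cK$ contains only product measures.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:penalty}]
For each $a\in[0,\infty)$, the set $\{\mathcal D\le a\}$ is a block mean-field family by Corollary~\ref{cor:block}. This proves the first claim. It also shows that $\mathcal D$ takes a single value $c$ on the irreducible measures, and that $\mathcal D\le c$ everywhere.

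Let $X$ have a product law at which $\mathcal D$ is continuous, and let $G\sim\cN(0,1)$ be independent of $X$. The law of $X+\eps G\one$ is irreducible for $\eps>0$, because all its covariances are positive. Letting $\eps\downarrow0$ gives $c=0$.
\end{proof}

\end{document}
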